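\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Isoperimetric inequalities for central subspace data depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integral of the halfspace depth is a measure of dispersion, and central subspaces are found by minimizing it over the projections of a distribution. Spherically symmetric distributions have no preferred projection. We ask whether they are also distinguished by the size of their dispersion, and find that they are extremal in two opposite ways. For every $q\ge2$, they are the only maximizers of the mean dispersion of $q$-dimensional projections given the moment of order $q$. On the other hand, the mean dispersion cannot increase when a density is replaced by its symmetric decreasing rearrangement. We prove this for all unimodal densities, with the cases of equality, and for all densities when $q=2$ or the central subspace has even dimension. In the entire space the minimizers are the unimodal elliptical densities and, in the plane only, the uniform densities on all centrally symmetric convex bodies. Consequences include a characterization of elliptical symmetry, the sharp lower bound for the expected depth in a convex body, and a bound on the angle between central and principal subspaces that needs no symmetry.
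\end{abstract}

\section{Introduction}

The halfspace depth $d(x,P)$ of a point $x\in\R^m$ is the smallest probability of a closed halfspace containing $x$ \citep{tukey}. Its upper level sets serve as quantile regions, and their volumes are used to compare the scatter of distributions \citep{zuo}. In convex geometry the same sets are known as floating bodies \citep{nagy}. Integrating their volumes gives the dispersion measure $\sigma(P)=\int d(x,P)\,dx$ of \citet{romanazzi}. \citet{fa} apply it to the $q$-dimensional orthogonal projections $P_B$ of $P$, and call the kernel of a least dispersed projection a central subspace of dimension $p=m-q$. For elliptical distributions they recover Principal Component Analysis (PCA). Spherical distributions, whose projections are all equally dispersed, are the reference case at which their search for structure stops.

We ask how large and how small the dispersion of a typical projection can be, and which distributions are extremal. Our answer is the pair of sharp inequalities
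\begin{equation}\label{eq:main}
c_{m,q}\,\E\norm{X^*}^q\ \le\ \int\sigma(P_B)\,dB\ \le\ c_{m,q}\,\E\norm{X-\mu}^q,\qquad 2\le q\le m.
\end{equation}
Here $X\sim P$, the point $\mu$ is arbitrary, and the density of $X^*$ is the symmetric decreasing rearrangement of that of $X$. The upper bound holds for every distribution and, when finite, is attained exactly under spherical symmetry. The lower bound is proved for every density if $q=2$ or $p$ is even, and for every unimodal density in the remaining cases. For unimodal densities it holds even for the power mean of order $-(q+1)$, which is dominated by the least dispersed projections.

For the simplicial depth, the dispersion is the expected volume of a random simplex \citep{romanazzi}, whose behavior under rearrangement is well understood \citep{groemer,pp}. The halfspace depth involves a minimization at every point, and we know of no earlier sharp result for $m\ge2$. The tail bound of \citet{fa} gives $\sigma(P)\le 2^mc_{m,m}\E\norm{X}^m$. \citet{bgp} bound the expected depth of a log-concave distribution below by $e^{-cm}$, with an unspecified constant $c$, and \citet{pafis} determines the depth in a convex body up to a factor of order $\sqrt m$. For convex bodies, we find that the exact minimum of the expected depth is $2^{-m-1}$.

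Our proofs borrow several ideas from geometry. The upper bound uses the balls with diameter $[0,y]$ that make up the flowers of \citet{mmr}. The lower bound starts by integrating the mass that is symmetric about a variable center, as in \citet{stein}; see \citet{schmuck} for the relation of this function to floating bodies. The main work is the passage to projections. There we use Riesz's inequality with an anisotropic kernel, following \citet{hl}, and the energy method for projections \citep{mattila}. Related inequalities for other functionals of projections are due to \citet{dpp}, \citet{my} and \citet{kpp}.

Section \ref{sec:def} fixes the notation. Section \ref{sec:ext} states the inequalities and their cases of equality. Section \ref{sec:pca} applies them to central subspaces, and Section \ref{sec:end} records what is left open. The longer proofs are in the Supplemental Material.

\section{Mean dispersion and rearrangement}\label{sec:def}

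We write $|A|$ for the Lebesgue measure of a set and $\kappa_m$ for that of the unit ball in $\R^m$. For a finite Borel measure $P$ on $\R^m$, let
\[
d(x,P)=\inf_{\norm u=1}P(H_{x,u}),\qquad H_{x,u}=\{y:\ip{u}{y-x}\ge0\},
\]
and $\sigma(P)=\int d(x,P)\,dx$. An invertible affine map $x\mapsto Mx+b$ multiplies $\sigma$ by $|\det M|$. A nonnegative integrable function is identified with the measure of which it is the density.

Let $\mathcal B^{q\times m}$ be the set of $q\times m$ matrices with orthonormal rows. Integrals $dB$ over this set, and $du$ over the unit sphere, refer to the invariant probability measures. The images of $P$ and of $f$ under $B$ are $P_B$ and $f_B$. The function $(y,B)\mapsto d(y,P_B)$ is upper semicontinuous, hence measurable. Its value is the depth that \citet{fa} assign to the affine subspace $\{x:Bx=y\}$.

\begin{definition}[Mean dispersion]
The \textbf{mean dispersion} and the \textbf{lower mean dispersion} of $P$ in dimension $q$ are
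\[
\bar\sigma_q(P)=\int\sigma(P_B)\,dB,\qquad
\underline\sigma_q(P)=\Bigl(\int\sigma(P_B)^{-(q+1)}\,dB\Bigr)^{-1/(q+1)}.
\]
\end{definition}
Thus $\bar\sigma_q$ is the integral of the depth over all affine subspaces of dimension $p$. We have $\inf_B\sigma(P_B)\le\underline\sigma_q(P)\le\bar\sigma_q(P)$, and both means equal $\sigma(P)$ when $q=m$. We assume $q\ge2$ throughout, since for $q=1$ the dispersion is just the mean absolute deviation from a median.

\begin{definition}[Rearrangement]
For a set $A$ of finite measure, $A^*$ is the centered ball with $|A^*|=|A|$. The \textbf{symmetric decreasing rearrangement} of $f\ge0$ and its \textbf{rearranged moments} are
\[
f^*=\int_0^\infty\1_{\{f>t\}^*}\,dt,\qquad J_r(f)=\int\norm x^rf^*(x)\,dx.
\]
\end{definition}
We call $f$ \textbf{unimodal} if all sets $\{f>t\}$ are convex, as they are for log-concave $f$. We call $f$ \textbf{unimodal elliptical} if $f(x)=f^*(M(x-\mu))$ almost everywhere (a.e.) for some $\mu$ and some $M$ with $|\det M|=1$. The constants in \eqref{eq:main} are
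\[
c_q=\frac{\kappa_q}{2^q},\qquad
c_{m,q}=c_q\int\norm{Be}^q\,dB=c_q\,\frac{\Gamma(q)\,\Gamma(m/2)}{\Gamma(q/2)\,\Gamma((m+q)/2)},
\]
where $e$ is any unit vector. In particular, $c_{m,m}=c_m$ and $c_{m,2}=\pi/(2m)$.

\section{Extremal distributions}\label{sec:ext}

\subsection{Maximal dispersion}

The upper bound requires no regularity, so it also applies to empirical measures.

\begin{proposition}\label{prop:upper}
Let $2\le q\le m$, $\mu\in\R^m$ and $X\sim P$ with $\E\norm X^q<\infty$. Then
\[
\bar\sigma_q(P)\le c_{m,q}\,\E\norm{X-\mu}^q,
\]
with equality if and only if $X$ is spherically symmetric about $\mu$.
\end{proposition}

\begin{proof}
Take $\mu=0$ and suppose first that $q=m$. For $x\ne0$ put $H_x=H_{x,x/\norm x}$. A point $y$ belongs to $H_x$ exactly when $x$ belongs to the ball with diameter $[0,y]$, which has volume $c_m\norm y^m$. By Fubini's theorem,
\[
\sigma(P)\le\int P(H_x)\,dx=c_m\E\norm X^m.
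\]
If $X$ is spherically symmetric, then $P(H_{x,u})=\bP(X_1\ge\ip ux)\ge P(H_x)$. Hence equality holds, whether or not the moment is finite.

Conversely, equality implies that the set $G=\{x\neq0:d(x,P)=P(H_x)\}$ is dense. For unit vectors $u,v$ and $t>0$, put $T(u,t)=\bP(\ip uX\ge t)$. We claim that
\begin{equation}\label{eq:chain}
T(u,t)\le T(v,s)\quad\text{whenever }0<s<t\ip uv.
\end{equation}
Choose $t'<t$ with $s<t'\ip uv$, and $x_k\in G$ with $x_k\to t'u$. Fatou's lemma and the definition of $G$ give
\[
T(u,t)\le\liminf_kP(H_{x_k})\le\liminf_kP(H_{x_k,v})\le T(v,s),
\]
which is \eqref{eq:chain}. Now let $u,v$ be arbitrary, at angle $\theta$, and let $0<s<t$. For large $N$ we have $(s/t)^{1/N}<\cos(\theta/N)$. Divide a great circle arc from $u$ to $v$ into $N$ equal parts, and apply \eqref{eq:chain} successively with the levels $t(s/t)^{j/N}$. We obtain $T(u,t)\le T(v,s)$. Letting $s\uparrow t$ shows that $T(u,t)$ does not depend on $u$. As this covers $-u$ as well, all $\ip uX$ have the same distribution. Thus the characteristic function of $X$ is radial.

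For $q<m$, apply the above to $BX$ and integrate over $B$. Equality holds if and only if $BX$ is spherically symmetric about $0$ for almost every $B$, hence by continuity for every $B$. Since $q\ge2$, this again says that the characteristic function is radial.
\end{proof}

The proof also shows that, for every density $f$ and every $B\in\mathcal B^{q\times m}$,
\[
\sigma((f^*)_B)=\underline\sigma_q(f^*)=\bar\sigma_q(f^*)=c_{m,q}J_q(f).
\]

\subsection{Minimal dispersion in the entire space}

For $q=m$ the lower bound has a short proof, but its minimizers depend on the dimension.

\begin{proposition}\label{prop:full}
Let $f$ be a probability density on $\R^m$, $m\ge2$. Then $\sigma(f)\ge\sigma(f^*)$. If $\sigma(f^*)<\infty$, equality holds if and only if
\begin{enumerate}
\item[(i)] $f$ is unimodal elliptical, or
\item[(ii)] $m=2$ and $f$ is uniform on a centrally symmetric convex body.
\end{enumerate}
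\end{proposition}

\begin{proof}
The function $z\mapsto\min(f(x+z),f(x-z))$ is even, so each hyperplane through the origin bisects its mass. Therefore
\begin{equation}\label{eq:refl}
d(x,f)\ge\frac12\int\min\bigl(f(x+z),f(x-z)\bigr)\,dz.
\end{equation}
Integrating in $x$ and substituting $y=x+z$, $y'=x-z$, we get
\[
\sigma(f)\ge2^{-m-1}\iint\min(f(y),f(y'))\,dy\,dy'=2^{-m-1}\int_0^\infty|\{f>t\}|^2\,dt.
\]
Since $c_m\int_{A^*}\norm x^m\,dx=2^{-m-1}|A|^2$, the right-hand side is $c_mJ_m(f)=\sigma(f^*)$. The cases of equality are determined in Section \ref{sm:eq}.
\end{proof}

If $P$ is uniform on a convex body $K$, the depth vanishes outside $K$, so its expectation is $\sigma(P)/|K|$. This gives the following corollary.

\begin{corollary}
If $X\sim P$ is uniform on a convex body $K\subset\R^m$, then $\E\,d(X,P)\ge2^{-m-1}$. For $m\ge3$, equality holds exactly for ellipsoids. For $m=2$, it holds exactly for centrally symmetric bodies.
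\end{corollary}

\begin{example}[Square and disc]
On the unit square the depth of $x\in[0,1/2]^2$ is $2x_1x_2$ \citep{rr}. Hence $\sigma=1/8$, as for the disc of unit area. The part of the square with depth below $\alpha$ has area of order $\alpha\log(1/\alpha)$ as $\alpha\downarrow0$, against $\alpha^{2/3}$ for the disc. The depth regions of the square are thus larger at low levels and, the integrals being equal, smaller at some other levels. So Proposition \ref{prop:full} does not follow from a level-by-level comparison in the scatter ordering of \citet{zuo}.
\end{example}

\subsection{Minimal dispersion in subspaces}

Rearrangement does not commute with projection. Indeed, a volume-preserving linear map can make one projection as concentrated as we like without changing $f^*$. The next proposition, our main result, shows that such a gain is always lost on average.

\begin{proposition}\label{prop:sub}
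Let $2\le q\le m-1$ and let $f$ be a probability density on $\R^m$, unimodal if $q\ge3$. Then
\begin{equation}\label{eq:sub}
\underline\sigma_q(f)\ge\underline\sigma_q(f^*)=c_{m,q}J_q(f).
\end{equation}
Suppose that $J_q(f)<\infty$. For $q=m-1$, equality holds if and only if $f$ is unimodal elliptical. For $q\le m-2$, it holds if and only if $f$ is a translate of $f^*$. In both cases, $\bar\sigma_q(f)=\bar\sigma_q(f^*)$ if and only if $f$ is a translate of $f^*$.
\end{proposition}

By Markov's inequality, \eqref{eq:sub} limits the number of projections with very small dispersion. If $J_q(f)<\infty$, the matrices with $\sigma(f_B)\le\epsilon\,\sigma((f^*)_B)$ have measure at most $\epsilon^{q+1}$. Without unimodality we have the following.

\begin{proposition}\label{prop:even}
Let $2\le q\le m-1$ and let $f$ be any probability density on $\R^m$. Then $\underline\sigma_q(f)\ge c_q\bigl(qJ_2(f)/m\bigr)^{q/2}$. If $m-q$ is even, the sharp inequality $\bar\sigma_q(f)\ge\bar\sigma_q(f^*)$ holds as well.
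\end{proposition}

Both propositions are proved in Section \ref{sm:proj}.

\section{Central subspaces and principal components}\label{sec:pca}

For $q=2$ our bounds place the dispersion between two classical measures of spread. The entropy power of a random vector $X$ in $\R^m$ with density $f$ is $N(X)=(2\pi e)^{-1}\exp(-\frac2m\int f\log f)$.

\begin{corollary}\label{cor:ent}
Let $X\sim P$ have a nonsingular covariance matrix $\Sigma$ and, for the lower bounds, a density. For every $B\in\mathcal B^{2\times m}$,
\begin{equation}\label{eq:ent}
N(BX)\le\frac2\pi\,\sigma(P_B)\le\det(B\Sigma B^\top)^{1/2}.
\end{equation}
Equality holds on the left if and only if $BX$ is normal, and on the right if and only if $BX$ is elliptically symmetric. Moreover,
\[
N(X)\le\frac2\pi\,\underline\sigma_2(P)\le\frac2\pi\,\bar\sigma_2(P)\le\frac{\operatorname{tr}\Sigma}m.
\]
\end{corollary}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}, applied to the standardized version of $BX$ and to $X$. Rearrangement preserves entropy, so the maximum entropy property of the normal distribution gives $N(X)\le J_2(f)/m$, with equality if and only if $f^*$ is normal. The same holds for $BX$ in dimension two. The lower bounds, and the case of equality in \eqref{eq:ent}, now follow from Propositions \ref{prop:full} and \ref{prop:sub}.
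\end{proof}

In particular, on standardized data $\pi/2-\sigma(P_B)$ is a nonnegative projection index that vanishes exactly on spherical projections. By Proposition \ref{prop:upper}, its mean vanishes if and only if the original distribution is elliptically symmetric. On unstandardized data, \eqref{eq:ent} compares central subspaces with PCA without any assumption of symmetry.

\begin{corollary}
Let $m\ge3$ and let $X$ have a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_{m-2}>\lambda_{m-1}\ge\lambda_m>0$. Let $D<\infty$ be the Kullback--Leibler divergence of the law of $X$ from the normal law with the same mean and covariance. Let $\theta$ be the largest principal angle between a central subspace of dimension $m-2$ and the span of the first $m-2$ principal directions. Then
\[
\sin^2\theta\le(e^{2D}-1)\,\frac{\lambda_{m-1}}{\lambda_{m-2}-\lambda_{m-1}}.
\]
\end{corollary}

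\begin{proof}
Projection does not increase the divergence, so $N(BX)\ge e^{-D}\det(B\Sigma B^\top)^{1/2}$. Let $B$ minimize the dispersion. Comparing it through \eqref{eq:ent} with the projection on the last two principal directions, we get $\det(B\Sigma B^\top)\le e^{2D}\lambda_{m-1}\lambda_m$.

Let $b_{ij}$, $i<j$, be the $2\times2$ minors of $B$ in an eigenbasis of $\Sigma$. Then $\sum b_{ij}^2=1$ and $b_{m-1,m}^2\le\cos^2\theta$. The Cauchy--Binet formula yields
\[
\det(B\Sigma B^\top)=\sum_{i<j}\lambda_i\lambda_jb_{ij}^2\ge\lambda_m\bigl(\lambda_{m-1}+(\lambda_{m-2}-\lambda_{m-1})\sin^2\theta\bigr),
\]
and the result follows.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Spherical symmetry makes the mean dispersion largest for a given moment, and smallest for given volumes of the level sets of the density. The first statement is proved in full generality. In the second, we have not removed the assumption of unimodality when $q\ge3$ and $p$ is odd; there Proposition \ref{prop:even} gives only a weaker bound. We also do not know whether the order $-(q+1)$ in \eqref{eq:sub} can be lowered to $-m$ when $p\ge2$. This would give an affine invariant inequality, as it does for $p=1$, analogous to the theorem of \citet{my} on volumes of projections.

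\newpage
\appendix
\noindent\textbf{\Large Supplemental material}

\section{Introduction}

Section \ref{sm:eq} completes the proof of Proposition \ref{prop:full}, and Section \ref{sm:proj} proves Propositions \ref{prop:sub} and \ref{prop:even}. We use the following results. The functions in them are nonnegative, defined on $\R^n$, and have upper level sets of finite measure.

\begin{enumerate}
\item[(T1)] Riesz's inequality \citep[Theorem 3.7]{ll}:
\[
\iint f(x)k(x-y)g(y)\,dx\,dy\le\iint f^*(x)k^*(x-y)g^*(y)\,dx\,dy.
\]
\item[(T2)] If equality holds in (T1) for $f=g=\1_A$ and $k=\1_L$, where $0<|L|<2^n|A|<\infty$, then $A$ is an ellipsoid up to a null set \citep[Theorem 1]{burchard}.
\item[(T3)] The inequalities of Hardy--Littlewood and P\'olya--Szeg\H{o}: $\int_A\phi\le\int_{A^*}\phi^*$ and $\norm{\nabla\phi^*}_2\le\norm{\nabla\phi}_2$ \citep[Theorem 3.4 and Lemma 7.17]{ll}.
\item[(T4)] If $n\ge3$ and every linear hyperplane of an $n$-dimensional normed space is the range of a linear projection of norm one, then the norm is Euclidean (\citealp{kakutani}; see \citealp{imn}, for this form).
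\end{enumerate}

\section{Minimizers in the entire space}\label{sm:eq}

Both sides of \eqref{eq:refl} are continuous in $x$, by continuity of translations in $L^1$. Hence equality in Proposition \ref{prop:full} means equality in \eqref{eq:refl} at every $x$. Call a unit vector $u$ \textbf{admissible} at $x$ if
\begin{equation}\label{eq:adm}
f(x+z)\le f(x-z)\quad\text{for almost every $z$ with }\ip uz>0.
\end{equation}
The infimum defining $d(x,f)$ is attained, so equality in \eqref{eq:refl} holds exactly when an admissible direction exists. Such a direction attains the infimum. Since \eqref{eq:adm} passes from $f$ to each $\1_{\{f>t\}}$, it also attains the infimum defining $d(x,\1_{\{f>t\}})$.

\subsection{Sufficiency}

Case (i) follows from affine equivariance. In case (ii), let the body be $K=-K$. At $x=0$ every direction is admissible. At $x\notin\operatorname{int}K$, the outer normal of a line through $x$ that avoids $\operatorname{int}K$ is admissible.

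Any other $x$ is the midpoint of a chord, by the intermediate value theorem, and this chord does not pass through $0$. Choose linear coordinates in which its endpoints are $(1,\pm1)$. Then $x=(1,0)$, and $K$ contains the square $[-1,1]^2$ with the corners on $\partial K$. If $y\in K$ and $y_1>1$, then $|y_2|\le1$, since otherwise a corner would be interior to $K$. So $y-2x$ lies between $y$ and $(-1,y_2)$, and $2x-y\in K$ by symmetry. This is \eqref{eq:adm}.

\subsection{Necessity}

Suppose that every point has an admissible direction. Let $\varphi$ be the standard normal density, and place the origin at a maximum point of $f*\varphi$. The gradient vanishes there, so for $u$ admissible at $0$,
\[
\int_{\ip uz>0}\ip uz\,\varphi(z)\bigl(f(z)-f(-z)\bigr)\,dz=0.
\]
By \eqref{eq:adm}, $f$ is even a.e.

For $v\ne0$, call $u$ a \textbf{limit direction} for $v$ if $u=\lim u_k$, where $u_k$ is admissible at $\epsilon_kv$ and $\epsilon_k\downarrow0$. Limit directions exist by compactness. Below, a level set is a set $\{f>t\}$, $t>0$, of positive measure.

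\begin{lemma}\label{lem:conv}
Every level set $K$ is, up to a null set, a convex body symmetric about $0$. If $u$ is a limit direction for $v$, then $\ip uv>0$, and the linear projection $\Pi$ onto $u^\perp$ along $v$ satisfies $\Pi K\subset K$.
\end{lemma}

\begin{proof}
Let $\chi=\1_K$. As $\chi$ is even, \eqref{eq:adm} gives $\chi(z+\epsilon_kv)\le\chi(z-\epsilon_kv)$ a.e.\ on $\{\ip{u_k}z>0\}$. Divide the difference by $2\epsilon_k$ and pass to the limit in the sense of distributions. We get $\partial_v\chi\le0$ on $\{\ip uz>0\}$ and, by evenness, $\partial_v\chi\ge0$ on $\{\ip uz<0\}$. So on almost every line with direction $v$, the function $\chi$ is essentially nonincreasing in the first halfspace and nondecreasing in the second.

If $\ip uv\le0$, integrability would force $\chi=0$ a.e. Hence $\ip uv>0$. It follows that almost every line with direction $v$ meets $K$, up to a null set, in an interval containing the point of that line in $u^\perp$.

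Let $a\neq b$ be points of density one of $K$, and let $c\in[a,b]$. Taking $v=b-a$ gives $\chi(c+z)\ge\chi(a+z)\chi(b+z)$ for almost every $z$, so $c$ has density one. The points of density one thus form a convex set of finite positive measure, and we replace $K$ by its closure. The statement on intervals now gives $\Pi z\in K$ for almost every $z\in K$, hence for all $z\in K$.
\end{proof}

\begin{lemma}\label{lem:hom}
All level sets are dilates of one another. If $m\ge3$, they are ellipsoids.
\end{lemma}

\begin{proof}
The support function $h_K$ of a level set is a norm. With $u,v,\Pi$ as in Lemma \ref{lem:conv}, the map $\Pi^\top$ projects onto $v^\perp$ along $u$, and $h_K(\Pi^\top w)\le h_K(w)$. In particular $h_K(w)\le h_K(w+su)$ for $w\perp v$ and $s\in\R$. Therefore
\begin{equation}\label{eq:grad}
\ip{\nabla h_K(w)}u=0\quad\text{at every point of differentiability }w\perp v.
\end{equation}

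If $m\ge3$, then (T4) gives $h_K(w)^2=w^\top\Sigma_Kw$ with $\Sigma_K$ positive definite. By \eqref{eq:grad}, $\Sigma_K^{-1}v$ is parallel to $u$. For two level sets $K$ and $L$, the vectors $\Sigma_K^{-1}v$ and $\Sigma_L^{-1}v$ are thus parallel for all $v$. So $\Sigma_K$ and $\Sigma_L$ are proportional.

If $m=2$, then \eqref{eq:grad} shows that $\nabla h_K$ and $\nabla h_L$ are parallel a.e. Euler's identity $\ip{\nabla h_K(w)}w=h_K(w)$ gives $\nabla\log h_K=\nabla\log h_L$ a.e. So the locally Lipschitz function $h_K/h_L$ is constant on $\R^2\setminus\{0\}$.
\end{proof}

This proves (i) for $m\ge3$. If $m=2$ and all level sets coincide, we are in case (ii). The next lemma gives (i) in the remaining case, and so completes the proof of Proposition \ref{prop:full}.

\begin{lemma}
If $m=2$ and both $K$ and $\gamma K$ are level sets for some $\gamma>1$, then $K$ is an ellipse.
\end{lemma}

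\begin{proof}
The function $d(\cdot,\1_K)$ is Lipschitz. Suppose that it is differentiable at $x\in\operatorname{int}K$ and that $u$ attains the infimum there. The function $x'\mapsto|K\cap H_{x',u}|$ touches it from above at $x$. Its gradient is therefore $-\ell u$, where $\ell>0$ is the length of the chord $K\cap\partial H_{x,u}$. So the minimizing direction is unique, and we denote it by $u(x)$.

For almost every $x\in\operatorname{int}K$, all points $\gamma^{-j}x$, $j\ge0$, are points of differentiability. An admissible direction at $x$ is minimizing for $K$ at $x$. It is also minimizing for $\gamma K$ at $x$, that is, for $K$ at $x/\gamma$. Hence $u(x)=u(x/\gamma)$. Repeating the argument, $u(x)$ is admissible at every $\gamma^{-j}x$, so it is a limit direction for $x$.

Choose $v\in\partial K$ such that this holds at $x=sv$ for almost every $s\in(0,1)$, and such that $h_K$ is differentiable at a unit vector $w\perp v$. Almost every direction of $v$ qualifies. Put $b=\nabla h_K(w)$. Since $\ip bw>0$, the vectors $v,b$ form a basis. By \eqref{eq:grad}, $b\perp u(sv)$ for almost every $s$.

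For $x=sv$, admissibility gives $K\cap H_{x,u(x)}\subset2x-K$. Hence the chord through $sv$ parallel to $b$ has midpoint $sv$. By continuity and symmetry this holds for all $|s|<1$. The line $v+\R b$ does not meet $\operatorname{int}K$: otherwise $v$ would, by continuity, be the midpoint of that chord and hence an interior point. So $K$ lies between the lines $\pm v+\R b$, and the linear map $v\mapsto v$, $b\mapsto-b$ preserves $K$.

Thus $K$ has infinitely many linear symmetries. In coordinates in which the uniform law on $K$ has identity covariance, these form an infinite closed subgroup of $O(2)$. Such a subgroup contains all rotations, so $K$ is a disc in these coordinates.
\end{proof}

\section{Rearranged moments of projections}\label{sm:proj}

By Proposition \ref{prop:full}, $\sigma(f_B)\ge c_qJ_q(f_B)$. We bound the right-hand side by lowering the dimension in steps, passing to level sets before each step.

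For an integrable $g\ge0$ on $\R^q$ and $a>0$, let
\[
T_a(g)=\min_{|S|=\kappa_qa^q}\int_{\R^q\setminus S}g=\int_{\norm y>a}g^*.
\]
Then $J_r(g)=\int_0^\infty ra^{r-1}T_a(g)\,da$. Each $T_a$ is continuous on $L^1$, which ensures measurability below. Each $T_a$ is also a minimum of linear functionals, so
\begin{equation}\label{eq:super}
J_r\Bigl(\int g_t\,dt\Bigr)\ge\int J_r(g_t)\,dt.
\end{equation}
Finally, taking the image of $g$ under an invertible linear map $M$ multiplies $J_r(g)$ by $|\det M|^{r/q}$.

\subsection{Projection along a line}

For $A\subset\R^n$ and a unit vector $u$, let $\ell_u(y)$ be the length of $A\cap(y+\R u)$, $y\in u^\perp$. This is the projection of $\1_A$ onto $u^\perp$. Put $J(u)=J_r(\ell_u)$, and let $J_0$ be the corresponding value for $A^*$. For $r=2$, the next lemma is in essence the inequality of \citet{hl} for the radial mean body of order two.

\begin{lemma}\label{lem:line}
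Let $n\ge3$, $r\ge2$ and $0<|A|<\infty$, with $A$ convex if $r>2$. Then
\[
\int\bigl(J_0/J(u)\bigr)^{n(n-1)/r}\,du\le1,
\]
and equality implies that $A$ is an ellipsoid up to a null set.
\end{lemma}

\begin{proof}
By scaling, assume that $A^*$ is the unit ball. Its projection is $\ell_0(y)=2(1-\norm y^2)_+^{1/2}$. For $t\ge0$ define
\[
W(t)=\begin{cases}t^2/4,&r=2,\\ 1-(1-t^2/4)_+^{r/2},&r>2,\end{cases}
\]
and put $w=W'$ and $\Phi(\ell)=\int_0^\ell W(t)\,dt=\int_0^\infty(\ell-t)_+w(t)\,dt$.

We first replace $J_r$ by an integral functional. Since $W(\ell_0(y))=(1-\norm y^r)_+$, the convex function $\ell\mapsto\Phi(\ell)+(\norm y^r-1)\ell$ is minimized on $[0,\infty)$ at $\ell_0(y)$. Evaluate it at $g^*(y)$ and integrate. For every $g\ge0$ on $\R^{n-1}$ with mass $\kappa_n$, we obtain
\begin{equation}\label{eq:young}
\int\Phi(g)+J_r(g)\ge\int\Phi(\ell_0)+J_0.
\end{equation}
For $\rho>0$ let
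\[
G_u(\rho)=\rho\int\Phi(\ell_u/\rho)=\int_0^\infty w(t)\int(\ell_u(y)-\rho t)_+\,dy\,dt,
\]
and define $G_0$ in the same way from $\ell_0$. The function $G_u$ is nonincreasing, while $G_0$ is finite and strictly decreasing.

Put $\rho_A(u)=(J_0/J(u))^{(n-1)/r}\in[0,\infty)$. If $\rho=\rho_A(u)>0$, the function $g(y)=\rho^{-1}\ell_u(\rho^{-1/(n-1)}y)$ has mass $\kappa_n$ and satisfies $J_r(g)=J_0$ and $\int\Phi(g)=G_u(\rho)$. By \eqref{eq:young} and monotonicity,
\begin{equation}\label{eq:G1}
G_u(\rho)\ge G_0(1)\quad\text{for }0<\rho\le\rho_A(u).
\end{equation}

Next let $C_A(z)=|A\cap(A+z)|$. We claim that
\begin{equation}\label{eq:G2}
G_u(\rho)\le\int_0^\infty C_A(\rho tu)\,w(t)\,dt.
\end{equation}
For convex $A$ this is an identity, because $C_A(tu)=\int(\ell_u-t)_+$. For $r=2$ we have $w(t)=t/2$. On each line, \eqref{eq:G2} then reduces to $\ell^3/3\le\int_I\int_I|s-s'|\,ds\,ds'$ for a set $I\subset\R$ of measure $\ell$. This holds because $s\mapsto|I\cap(-\infty,s]|$ is $1$-Lipschitz and carries Lebesgue measure on $I$ to Lebesgue measure on $[0,\ell]$.

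Now consider $k(t)=t^{1-n}w(t)$. It equals $t^{2-n}/2$ if $r=2$, and $\frac r4t^{2-n}(1-t^2/4)_+^{r/2-1}$ if $r>2$. In both cases $k$ is continuous and nonincreasing, decreases strictly on $(0,2)$, and tends to zero at infinity.

Take any measurable $0\le\rho(\cdot)\le\rho_A(\cdot)$ such that $R^n=\int\rho(u)^n\,du\in(0,\infty)$. Define $k_\rho(tu)=k(t/\rho(u))$, with value zero if $\rho(u)=0$. The upper level sets of $k_\rho$ are dilates of $L=\{tu:0<t<\rho(u)\}$, and $|L|=\kappa_nR^n$. Hence $k_\rho^*(z)=k(\norm z/R)$. Polar coordinates, \eqref{eq:G1}, \eqref{eq:G2} and (T1) give
\begin{equation}\label{eq:riesz}
\begin{aligned}
n\kappa_nR^nG_0(1)&\le n\kappa_n\int\rho(u)^n\int_0^\infty C_A(\rho(u)tu)\,w(t)\,dt\,du\\
&=\int C_A\,k_\rho\ \le\ \int C_{A^*}\,k_\rho^*\ =\ n\kappa_nR^nG_0(R).
\end{aligned}
\end{equation}
Thus $R\le1$. Taking $\rho=\min(\rho_A,N)$ and letting $N\to\infty$ proves $\int\rho_A^n\,du\le1$, which is the stated inequality.

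In case of equality take $\rho=\rho_A$. Then $R=1$ and equality holds throughout \eqref{eq:riesz}. So equality holds in (T1) for almost every level set of $k_\rho$, in particular for $aL$ with some $0<a<2$. Since $|aL|<2^n|A|$, (T2) applies.
\end{proof}

\subsection{Projection along a subspace}

Fix $q\ge2$ and $r\ge2$, and put $s=q(q+1)/r$. For $n\ge q$ and a nonzero integrable $f\ge0$ on $\R^n$, let
\[
a_n=\int_{\mathcal B^{q\times n}}\norm{Be}^r\,dB,\qquad
\mathcal J_n(f)=\Bigl(\int_{\mathcal B^{q\times n}}J_r(f_B)^{-s}\,dB\Bigr)^{-1/s}.
\]

\begin{proposition}\label{prop:marg}
Assume that $f$ is unimodal if $r>2$. Then $\mathcal J_n(f)\ge a_nJ_r(f)$. If $n>q$, $J_r(f)<\infty$ and equality holds, then $f$ is unimodal elliptical. If moreover $n>q+1$, then $f$ is a translate of $f^*$.
\end{proposition}

\begin{proof}
We use induction on $n$. For $n=q$ the two sides are equal, so let $n>q$.

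Suppose first that $f=\1_A$. A uniform $B$ can be written as $B'C$, with $B'\in\mathcal B^{q\times(n-1)}$ and $C\in\mathcal B^{(n-1)\times n}$ independent and uniform. In particular $a_{n-1}J_0=a_nJ_r(\1_A)$. If $A$ is convex, then $f_C$ is concave on its support, hence unimodal. The induction hypothesis therefore applies to $f_C$. Since $s\le n(n-1)/r$, Jensen's inequality and Lemma \ref{lem:line} yield
\begin{equation}\label{eq:sets}
\mathcal J_n(\1_A)^{-s}=\int\mathcal J_{n-1}(f_C)^{-s}\,dC\le a_{n-1}^{-s}\int J(u)^{-s}\,du\le\bigl(a_nJ_r(\1_A)\bigr)^{-s}.
\end{equation}
Equality forces $A$ to be an ellipsoid, say a translate of $M^{-1}A^*$ with $|\det M|=1$. Then $J(u)=\norm{Mu}^{r/(n-1)}J_0$. If $n>q+1$, we have $s<n(n-1)/r$, so equality in Jensen's inequality makes $J$ constant and $A$ a ball.

For general $f$, let $A_t=\{f>t\}$, where $t>0$ ranges over the levels with $|A_t|>0$. Put
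\[
\beta_t=a_nJ_r(\1_{A_t}),\qquad j_t(B)=J_r((\1_{A_t})_B),\qquad \beta=\int\beta_t\,dt=a_nJ_r(f).
\]
If $\beta<\infty$, then \eqref{eq:super} and Jensen's inequality give
\begin{equation}\label{eq:layers}
\Bigl(\frac{J_r(f_B)}\beta\Bigr)^{-s}\le\Bigl(\frac1\beta\int j_t(B)\,dt\Bigr)^{-s}\le\int\Bigl(\frac{j_t(B)}{\beta_t}\Bigr)^{-s}\frac{\beta_t}\beta\,dt.
\end{equation}
By \eqref{eq:sets}, the integral of the right-hand side over $B$ is at most one, as required. If $\beta=\infty$, use only the levels $t>\epsilon$ and let $\epsilon\downarrow0$. This completes the induction.

Suppose now that equality holds and $\beta<\infty$. Then equality holds in \eqref{eq:sets} for almost every $A_t$. These sets are therefore ellipsoids, and balls if $n>q+1$. It remains to show that they are concentric and homothetic.

For almost every $B$ equality holds in \eqref{eq:layers}, whose right-hand side is positive. Thus $J_r(f_B)=\int j_t(B)\,dt<\infty$. For such $B$ and almost every $a$, we get $T_a(f_B)=\int T_a((\1_{A_t})_B)\,dt$. So a set $S$ that is optimal for $T_a(f_B)$ is optimal for $T_a((\1_{A_t})_B)$ for almost every $t$. Fix a countable dense set of such $B$ and, for each, a sequence of such $a$ tending to zero. Altogether only a null set of levels $t$ is excluded.

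As $q<n$, the function $(\1_{A_t})_B$ is, on $BA_t$, a strictly decreasing function of the elliptical distance from the center. For small $a$, its optimal set is therefore unique up to null sets, and is a dilate of $BA_t$ about the center. Hence, for any two remaining levels $t$ and $t'$, the ellipsoids $BA_t$ and $BA_{t'}$ are concentric and homothetic for a dense set of $B$. By continuity this holds for all $B$. So $A_t$ and $A_{t'}$ have the same center, and their support functions about it are proportional on every plane, because $q\ge2$. They are therefore homothetic.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
Take $r=q$ and $n=m$, so that $s=q+1$ and $c_qa_m=c_{m,q}$. By Propositions \ref{prop:full} and \ref{prop:marg},
\[
\underline\sigma_q(f)\ge c_q\mathcal J_m(f)\ge c_{m,q}J_q(f),
\]
and the stated conditions for equality in \eqref{eq:sub} are necessary. Translates of $f^*$ give equality for both means.

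Let $q=m-1$ and $f(x)=f^*(M(x-\mu))$ with $|\det M|=1$. If the unit vector $u$ spans the kernel of $B$, then
\[
\sigma(f_B)=\det\bigl(B(M^\top M)^{-1}B^\top\bigr)^{1/2}\sigma((f^*)_B)=\norm{Mu}\,\sigma((f^*)_B).
\]
Since $\int\norm{Mu}^{-m}\,du=1$, equality holds in \eqref{eq:sub}. Finally, $\bar\sigma_q(f)=\underline\sigma_q(f)$ requires $\norm{Mu}$ to be constant, that is, $M$ to be orthogonal.
\end{proof}

\subsection{Projection along a plane}

In Lemma \ref{lem:line}, convexity was needed only for \eqref{eq:G2}. It can be avoided by removing two dimensions at once.

\begin{lemma}\label{lem:plane}
Let $n\ge4$, $r\ge2$ and $A\subset\R^n$ with $0<|A|<\infty$. Then, with $C$ ranging over $\mathcal B^{(n-2)\times n}$,
\[
\int J_r((\1_A)_C)\,dC\ge\int J_r((\1_{A^*})_C)\,dC.
\]
\end{lemma}

\begin{proof}
Assume that $A^*$ is the unit ball. Its projection is $g_0(y)=\pi(1-\norm y^2)_+$. Let $\Psi(t)=\int_0^t(1-\tau/\pi)_+^{r/2}\,d\tau$. The convex function $t\mapsto\norm y^rt-\Psi(t)$ is minimized on $[0,\infty)$ at $g_0(y)$. Hence, for every integrable $g\ge0$,
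\[
J_r(g)-J_r(g_0)\ge\int\Psi(g)-\int\Psi(g_0).
\]
The derivative $\Psi'$ is convex and vanishes on $[\pi,\infty)$. So $\Psi$ is a positive mixture of the functions $\Psi_a(t)=\int_0^t(a-\tau)_+\,d\tau$, $0<a\le\pi$. It suffices to prove that
\begin{equation}\label{eq:psi}
\iint\Psi_a((\1_A)_C)\,dy\,dC\ge\int\Psi_a(g_0).
\end{equation}

By Plancherel's theorem and polar coordinates, there is a constant $\gamma=\gamma(n)>0$ such that $\int\norm{v_C}_2^2\,dC=\gamma\int v\,(-\Delta)^{-1}v$ for bounded integrable $v\ge0$. Put
\[
Q(v)=a\int v-\frac12\int\norm{v_C}_2^2\,dC.
\]
Since $\Psi_a(t)=\max_{0\le\tau\le t}(a\tau-\tau^2/2)$, the left-hand side of \eqref{eq:psi} is at least $Q(v)$ whenever $0\le v\le\1_A$. The right-hand side equals $Q(v_0)$, where $v_0$ is the indicator of the shell $\{1-a/\pi\le\norm x^2\le1\}$, because $(v_0)_C=\min(g_0,a)$.

The functional $Q$ is concave and continuous on $L^2(A)$. It therefore attains its maximum over the weakly compact set $\{0\le v\le\1_A\}$. Let $v$ be a maximizer and $\phi=\gamma(-\Delta)^{-1}v\ge0$. The first-order condition gives $\int v(a-\phi)=\int_A(a-\phi)_+$, and we have $\int v\phi=\gamma^{-1}\norm{\nabla\phi}_2^2$. Write $(a-\phi)_+=a-\min(a,\phi)$ and apply (T3):
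\begin{align*}
Q(v)&=\int_A(a-\phi)_++\frac1{2\gamma}\norm{\nabla\phi}_2^2
\ \ge\ \int_{A^*}(a-\phi^*)_++\frac1{2\gamma}\norm{\nabla\phi^*}_2^2\\
&\ge\int v_0(a-\phi^*)+\frac1{2\gamma}\norm{\nabla\phi^*}_2^2\ \ge\ Q(v_0).
\end{align*}
The last step uses $\int v_0\phi^*\le\frac\gamma2\int v_0(-\Delta)^{-1}v_0+\frac1{2\gamma}\norm{\nabla\phi^*}_2^2$. This proves \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:even}]
By Proposition \ref{prop:full} and Jensen's inequality, $\sigma(f_B)\ge c_qJ_2(f_B)^{q/2}$. Proposition \ref{prop:marg} with $r=2$, for which $s=q(q+1)/2$ and $a_m=q/m$, gives the first claim.

For the second, let $g$ be any density on $\R^n$, $n\ge4$. Apply Lemma \ref{lem:plane} with $r=q$ to its level sets and use \eqref{eq:super}. This gives
\[
\int J_q(g_C)\,dC\ge J_q(g)\int\norm{Ce}^q\,dC,\qquad C\in\mathcal B^{(n-2)\times n}.
\]
If $m-q$ is even, a uniform $B\in\mathcal B^{q\times m}$ is a product of independent uniform matrices of this form. Iterating, we obtain $\int J_q(f_B)\,dB\ge J_q(f)\int\norm{Be}^q\,dB$. Proposition \ref{prop:full} then yields $\bar\sigma_q(f)\ge c_{m,q}J_q(f)=\bar\sigma_q(f^*)$.
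\end{proof}

\end{document}
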